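# The Lovász–Schrijver $M(K,K)$ operator can beat split-based branch-and-cut by a factor of almost two

Claude

*Autonomous unpublished manuscript*

**Abstract** Giandomenico, Letchford, Rossi and Smriglio bounded the stability number $\alpha$ of a graph by applying the $M(K,K)$ operator to the clique relaxation. We determine how large the advantage of this bound over branch-and-cut can be. For every $\varepsilon\in(0,1)$ there are a $\delta>0$ and infinitely many $n$-vertex graphs, with $\alpha\ge n^\delta$, on which the $M(K,K)$ bound equals $\alpha$, while branching on arbitrary split disjunctions needs $2^{\delta\alpha}$ leaves to prove the bound $(2-\varepsilon)\alpha$. This holds even if the tree may use all valid inequalities with non-negative integer coefficients and right-hand side at most $\delta\alpha$, together with the projected Gruber–Rendl semidefinite relaxation dilated by $1+\alpha^{-50}$. The factor 2 is best possible.

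**Keywords** Lovász–Schrijver operators · Stable set problem · Branch-and-cut · Proof complexity

**Mathematics Subject Classification** 90C27 · 90C57 · 03F20

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices. A set of vertices is *stable* if it spans no edge, and $\alpha(G)$ is the largest size of such a set. Linear programming (LP) methods for bounding $\alpha(G)$ usually start from the clique inequalities. They then either add cuts and branch in the original space, or move to a space with more variables.

Giandomenico et al. [10] took the second route, using the $M(K,K)$ operator of Lovász and Schrijver [19]. They proved that their relaxation implies the cuts obtained from clique disjunctions, the web and antiweb inequalities, and certain lifted versions of these. In their experiments, the resulting bound $UB_{MKK}$ compared very favourably with lift-and-project cuts, and on some graphs it beat the bounds from semidefinite programming (SDP).

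We ask how large this advantage can be, and whether a moderate amount of cutting and branching always makes up for it. The advantage is at most a factor of 2, because the clique bound never exceeds $2\,UB_{MKK}$. Moreover, each of the inequalities just mentioned has a branching proof of linear size, so these families give no reason to expect a large separation.

We show that essentially the whole factor of 2 can survive. For each $\varepsilon\in(0,1)$ we construct graphs, with $n$ polynomial in $\alpha$, on which at most $5n$ product inequalities prove the exact value of $\alpha$. On the same graphs, branch-and-cut with arbitrary split cuts and split disjunctions needs $2^{\Omega(\alpha)}$ steps to prove the bound $(2-\varepsilon)\alpha$. The polynomial and the hidden constant depend on $\varepsilon$. Plain enumeration takes $2^{O(\alpha\log\alpha)}$ steps on these graphs.

The lower bound allows clique, web, antiweb and clique-disjunction cuts. Up to a relative tolerance of $\alpha^{-50}$, it also allows all cuts from the SDP relaxations reviewed in [10].

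Section 2 reviews the relaxations and earlier lower bounds. Section 3 constructs the graphs and computes their $M(K,K)$ bound. Section 4 proves the lower bound, which is stated as Theorem 2. Section 5 discusses its limits.

## 2 Review of known results

### 2.1 The clique and $M(K,K)$ relaxations

We write $x(U)=\sum_{u\in U}x_u$, and $\log$ has base 2. The convex hull of the incidence vectors of stable sets is $\mathrm{STAB}(G)$. The polytope $\mathrm{QSTAB}(G)$ is defined by $x\ge0$ and by $x(C)\le1$ for all cliques $C$.

Multiply these inequalities in pairs, and replace $x_ux_v$ by $x_{uv}=x_{vu}$ and $x_u^2$ by $x_u$. This gives $M(K,K)$. As shown in [10], it is described by non-negativity, the equations $x_{uv}=0$ for $\{u,v\}\in E$, and

$$\sum_{v\in C}x_{uv}\le x_u\qquad(C\text{ a clique},\ u\notin C),\tag{1}$$

$$x(C\cup C')-\sum_{u\in C\setminus C'}\ \sum_{v\in C'\setminus C}x_{uv}\le1\qquad(C,C'\text{ cliques}).\tag{2}$$

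These are the *clique-variable* and *clique-product* inequalities (CVIs and CPIs). The cliques need not be maximal. The projection onto the original variables is $N(K,K)$, and $UB_{MKK}$ is the maximum of $x(V)$ over it.

### 2.2 Semidefinite relaxations

Let $X=(x_{uv})$ be symmetric, with diagonal $x$ and with zeros on the edges. Requiring $X-xx^{\mathrm T}\succeq0$ gives the theta bound [18], which is at most the clique bound [15]. Gruber and Rendl [16] also impose $X\ge0$ and, for distinct $u,v,w$, the *triangle inequalities*

$$x_{uw}+x_{vw}\le x_w+x_{uv},\qquad x_u+x_v+x_w\le1+x_{uv}+x_{uw}+x_{vw}.\tag{3}$$

We denote the projection of their relaxation by $\mathrm{GR}(G)$. The bounds of Schrijver [22] and of Dukanovic and Rendl [7] lie between the Gruber–Rendl bound and the theta bound. So does the bound from the $N_+$ operator [19] applied to the edge formulation.

### 2.3 Branch-and-cut

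A *split tree* is a binary tree in which every inner node branches on a disjunction
$$\pi^{\mathrm T}x\le\pi_0\ \ \vee\ \ \pi^{\mathrm T}x\ge\pi_0+1$$
with integer data of any magnitude. It *proves* an inequality over a convex set $P$ if, at every leaf, the inequality holds for all points of $P$ that satisfy the branching constraints. This is the stabbing planes model of Beame et al. [3].

Such trees simulate cuts. Suppose that $\pi^{\mathrm T}x\le\pi_0$, scaled to have integer data, has a proof with $t$ leaves over the current subproblem. We can branch on it and attach that proof to the second branch, so adding the cut costs $t$ leaves. For $P\subseteq\mathrm{QSTAB}(G)$ the costs are as follows.

- A split cut, such as a Gomory or lift-and-project cut, costs two leaves.
- A cut from the clique disjunction $(x(C)=0)\vee\bigvee_{u\in C}(x_u=1)$ of Balas et al. [2] costs at most $n+1$ leaves. This includes the antiweb inequalities [10].
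- A web inequality costs at most $n+1$ leaves. Once a vertex of the web is fixed to 1, a perfect matching of its non-neighbours in the web proves the inequality.
- The lifting operation of [10] does not increase these costs. It substitutes $x_v+x_u$ for $x_v$, where $u$ is the new vertex and $v$ runs over a stable set. This preserves clique inequalities and split disjunctions.

We allow the tree to start from a stronger relaxation. For $r\ge1$ and $\lambda>0$, let $P(G,r,\lambda)$ be the set of points of $(1+\lambda)\mathrm{GR}(G)$ that satisfy every inequality $a^{\mathrm T}x\le b$ valid for $\mathrm{STAB}(G)$ with $a\in\mathbb Z^n_+$ and $b\le r$. Then
$$\mathrm{STAB}(G)\subseteq P(G,r,\lambda)\subseteq\mathrm{QSTAB}(G).$$

### 2.4 Lower bounds and separations

Pudlák [21] proved lower bounds of the form $2^{n^{\Omega(1)}}$ for cutting plane proofs, and Dash [6] extended them to split cuts. For split trees, such bounds are due to Fleming et al. [8] when the coefficients are bounded, and to Gläser and Pfetsch [11] in general.

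Several separations from multiplication-based methods are also known. Oliveira and Pudlák [20] showed that cutting planes do not polynomially simulate Lovász–Schrijver proofs. Göös et al. [12] found formulas with low-degree Nullstellensatz refutations that need exponentially long cutting plane refutations. Cornuéjols and Dubey [5] gave polytopes of lift-and-project rank at most two that need exponential trees under variable branching.

These results concern refutation or exact solution. To our knowledge, no constant-factor gap was known between one round of $M(K,K)$ and split trees of polynomial size.

Our proof follows the lifting scheme of Garg et al. [9], which is related to the bottleneck counting of Haken and Cook [17]. The theorem in [9] uses the index gadget, whose inputs are too long to serve as vertex labels, so we use inner products instead. Lemma 3 recasts the binary search of [11]. Lemmas 4 and 5 adapt the density arguments of [13,14] and, most closely, of Chattopadhyay et al. [4]. The additional ingredients are the graphs of Sect. 3, the two-sided argument of Lemma 6, and the semidefinite construction of Lemma 8. We prove all of the lemmas in full.

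## 3 Graphs on which the $M(K,K)$ bound is tight

### 3.1 Definition and elementary results

We first record the limit on what the operator can gain.

**Proposition 1** *For every graph, $\frac12\mathrm{QSTAB}(G)\subseteq N(K,K)$. Hence the clique bound is at most $2\,UB_{MKK}$.*

*Proof* Given $x\in\frac12\mathrm{QSTAB}(G)$, put $x_{uv}=0$ for all $u\ne v$. Then (1) is trivial, and (2) follows from $x(C),x(C')\le\frac12$. □

Fix a power of two $D\ge8$. Let $\mathbb F$ be the field of order $Q=D^4$. We identify its elements, by an arbitrary bijection, with the 4-tuples of *colours* from $\{1,\dots,D\}$. Let $m$ be a power of $Q$, and put
$$k=m/2,\qquad q=m^{200},\qquad h=\lfloor k/(10^5D^2)\rfloor.$$
All estimates below assume that $m$ is sufficiently large in terms of $D$. Let $\Sigma$ be the coordinate space over $\mathbb F$ with $q$ elements, and let $\langle\cdot,\cdot\rangle$ be its standard bilinear form.

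**Lemma 1** *There is a bipartite multigraph $H$, with $k$ nodes on each side, that is a union of $D$ perfect matchings and in which any $s\le2500h$ nodes span at most $2s$ edges.*

*Proof* Choose the matchings independently and uniformly. For $1\le s\le k/(40D^2)$, the probability that some $s$ nodes span at least $2s$ edges is at most
$$\binom{2k}{s}\binom{Ds}{2s}\Big(\frac sk\Big)^{2s}\le\Big(\frac{e^3D^2s}{2k}\Big)^s<3^{-s}.$$
These probabilities sum to less than 1, and $2500h\le k/(40D^2)$. □

Fix such an $H$ on the node set $\{1,\dots,m\}$, and give each matching its own colour. We speak of *nodes* of $H$ and *vertices* of $G$. A value $z_i\in\mathbb F$ at node $i$ *claims* the edges at $i$ whose colours occur in $z_i$. A node can thus claim at most four of its $D$ edges.

Let $\Gamma(i)$ consist of $i$ and its neighbours. The *block* $V_i$ is the set of pairs $(i,\varphi)$ with $\varphi:\Gamma(i)\to\Sigma$. Let $V_0$ be the union of the blocks, and let $W$ be a set of $\beta=\lceil Dk/(D-4)\rceil$ further vertices. From now on, $G$ is the graph on $V=V_0\cup W$ with the following edges.

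- If $i$ and $j$ are on the same side of $H$, possibly equal, then $(i,\varphi)$ and $(j,\psi)$ are adjacent when $\varphi$ and $\psi$ differ somewhere on $\Gamma(i)\cap\Gamma(j)$.
- If $i$ and $j$ are on opposite sides, then $(i,\varphi)$ and $(j,\psi)$ are adjacent when some edge of $H$ between $i$ and $j$ is claimed neither by $\langle\varphi(i),\psi(i)\rangle$ at $i$ nor by $\langle\varphi(j),\psi(j)\rangle$ at $j$.
- Every vertex of $W$ is adjacent to every vertex of $V_0$.

Each block is a clique, and $W$ is stable. Also $k\le\beta\le m$ and $q\le n<q^{D+2}$.

### 3.2 The value of the bound

**Theorem 1** *We have $UB_{MKK}=\alpha(G)=\beta$. The inequality $x(V)\le\beta$ follows from non-negativity, the edge equations, and at most $5n$ CVIs and CPIs.*

*Proof* Let $u=(i,\varphi)$ and $s\in\{1,2,3,4\}$. Let $C_{u,s}$ consist of the vertices $(j,\psi)$, with $j$ a neighbour of $i$, for which the $s$th entry of $\langle\varphi(i),\psi(i)\rangle$ is the colour of an edge between $i$ and $j$. Each colour occurs only once at $i$. Two members of $C_{u,s}$ from different blocks therefore have different values $\psi(i)$, and so $C_{u,s}$ is a clique.

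For an edge $e$ of $H$ with ends $i,j$, put $X_e=\sum_{u\in V_i}\sum_{v\in V_j}x_{uv}$. A term $x_{uv}$ can be non-zero only if $u$ and $v$ are non-adjacent. In that case the colour of $e$ is, for some $s$, the $s$th entry of the inner product at $i$ or at $j$. Accordingly, $v\in C_{u,s}$ or $u\in C_{v,s}$.

Charge the term to its occurrence in the corresponding CVI. Parallel edges have different colours, so no occurrence is charged twice. Thus (1) gives
$$\sum_eX_e\le\sum_{u\in V_0}\sum_{s=1}^4\sum_{v\in C_{u,s}}x_{uv}\le4x(V_0).$$

For $w\in W$, the CPI for $V_i\cup\{w\}$ and $V_j$ reads $x(V_i)+x(V_j)+x_w-X_e\le1$. Summing over the $Dk$ edges of $H$, we get
$$(D-4)\,x(V_0)+Dk\,x_w\le Dk,$$
and hence $x(V_0)/\beta+x_w\le1$. Summing over $w\in W$ gives $x(V)\le\beta$, and the stable set $W$ attains this value. We have used at most $4n$ CVIs and $Dk\beta\le n$ CPIs. □

### 3.3 Admissible assignments

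Theorem 1 rests on the fact that the nodes of $H$ cannot claim all of its edges. We next show that small sets of nodes give no sign of this.

A set of nodes is *closed* if every node outside it sends at most two edges into it. Intersections of closed sets are closed, so each $S$ has a least closed superset $\bar S$. Call $z\in\mathbb F^S$ *admissible* if $|S|\le600h$ and $z$ extends to an assignment on $\bar S$ that claims every edge inside $\bar S$. The empty assignment is admissible, and so is any restriction of an admissible assignment.

**Lemma 2** *If $S\subseteq S'$ and $|S'|\le600h$, then every admissible assignment on $S$ extends to an admissible assignment on $S'$.*

*Proof* We obtain $\bar{S'}$ from $S'$ by repeatedly adding a node that sends at least three edges into the current set. After $t\le2|S'|+1$ additions, Lemma 1 gives $3t\le2(|S'|+t)$. Hence there are at most $2|S'|$ additions, and $|\bar{S'}|\le1800h$.

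Extend the given assignment to $\bar S$ as in the definition, and let $U=\bar{S'}\setminus\bar S$. By Lemma 1 and Hall's theorem, the edges inside $U$ can be assigned to their ends with at most two per node. Each node of $U$ also sends at most two edges into $\bar S$. Give it a value that claims these at most four edges. Every edge inside $\bar{S'}$ is now claimed. □

## 4 The lower bound for branch-and-cut

For $\xi,\eta\in\Sigma^m$, select the vertex $(i,\xi_{\Gamma(i)})$ for every left node $i$, and the vertex $(j,\eta_{\Gamma(j)})$ for every right node $j$. Here subscripts denote restriction. Let $y(\xi,\eta)$ be the incidence vector of the $m$ selected vertices. The left half of the selection is a stable set that depends only on $\xi$, and the right half is a stable set that depends only on $\eta$.

A tree that proves a bound below $m$ must exclude all of these integer points. We show that this takes many leaves.

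### 4.1 From trees to staircases

A *staircase* (a "triangle" in [9]) is a set $\{(\xi,\eta):f(\xi)<g(\eta)\}$, where $f$ and $g$ are arbitrary real functions on $\Sigma^m$. The *violation set* of a linear inequality consists of the pairs $(\xi,\eta)$ for which $y(\xi,\eta)$ violates it. Every violation set is a staircase.

Let $\mathcal S$ be a possibly infinite system of linear inequalities. A *cover from $\mathcal S$* is a sequence of staircases, ending with $\Sigma^m\times\Sigma^m$, in which each member either

- is the violation set of an inequality of $\mathcal S$, or
- is contained in the union of at most two earlier members.

Put $\Lambda=1+m\log q$.

**Lemma 3** *Suppose that $\mathcal S$ includes the bounds $0\le x_u\le1$, and that it is infeasible at every leaf of a split tree with $t$ leaves. Then there is a cover from $\mathcal S$ of length at most $(2n+2)\,t\,(\Lambda+2)^{\log t}$.*

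*Proof* We use induction on $t$. If $t=1$, then compactness and Helly's theorem give an infeasible subsystem with at most $n+1$ inequalities. By Farkas' lemma, a non-negative combination of them reads $0\le-1$. List their violation sets, followed by those of the partial sums of this combination.

Now let $t>1$. The two subtrees at the root give covers $\mathcal C_1$ and $\mathcal C_2$ from $\mathcal S$ together with the respective branching inequalities. Number them so that the first subtree has at most $t/2$ leaves. Let $T$ be the violation set of the second branching inequality. By integrality, that of the first is the complement of $T$.

Write $T=\{f<g\}$. Only the order of the values matters, so we may assume that they are integers in $[0,2^\Lambda)$. Put
$$T_\ell=\{\lfloor f/2^\ell\rfloor<\lfloor g/2^\ell\rfloor\},\qquad\text{so that}\qquad\emptyset=T_\Lambda\subseteq\dots\subseteq T_0=T.$$

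For every staircase $U$, the set $U^{(\ell)}=T_{\ell+1}\cup(T_\ell\cap U)$ is again a staircase. To see this, write $U=\{f'<g'\}$ with values in $(0,1)$. Reset $f'$ to 1 wherever $\lfloor f/2^\ell\rfloor$ is odd, and reset $g'$ to 0 wherever $\lfloor g/2^\ell\rfloor$ is even. Then
$$U^{(\ell)}=\big\{2\lfloor f/2^{\ell+1}\rfloor+f'<2\lfloor g/2^{\ell+1}\rfloor+g'\big\}.$$

Start the new cover with $\emptyset$, which is the violation set of a bound, and with those members of $\mathcal C_1$ that are violation sets from $\mathcal S$. Then, for $\ell=\Lambda-1,\dots,0$, list $U^{(\ell)}$ for all $U$ in $\mathcal C_1$, in order. Pass $\ell$ ends with $T_\ell$. Each step is legal:

- If $U\subseteq U_1\cup U_2$, then $U^{(\ell)}\subseteq U_1^{(\ell)}\cup U_2^{(\ell)}$.
- If $U$ is a violation set from $\mathcal S$, then $U^{(\ell)}\subseteq T_{\ell+1}\cup U$.
- If $U$ is the complement of $T$, then $U^{(\ell)}=T_{\ell+1}$.

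Since $T$ has now been listed, we can append $\mathcal C_2$. The total length is at most $(\Lambda+2)|\mathcal C_1|+|\mathcal C_2|$. The bound follows because the first subtree has at most $t/2$ leaves. □

### 4.2 Dense sets

A non-empty set $A\subseteq\Sigma^m$ is *$\gamma$-dense off $S$* if a uniform $\xi\in A$ satisfies $\Pr[\xi_I=\rho]\le q^{-\gamma|I|}$ for all $I$ disjoint from $S$ and all $\rho\in\Sigma^I$. Fix a non-trivial additive character $\chi$ of $\mathbb F$.

**Lemma 4** *Let $A$ be $0.3$-dense and $B$ be $0.9$-dense off $S$. Then at least half of the elements $\xi\in A$ are* safe, *in the following sense. For every $I$ disjoint from $S$ and every $z\in\mathbb F^I$, the set*
$$B'=\{\eta\in B:\langle\xi_i,\eta_i\rangle=z_i\text{ for all }i\in I\}$$
*has at least $\frac12Q^{-|I|}|B|$ elements and is $0.3$-dense off $S\cup I$.*

*Proof* Let $\eta$ be uniform in $B$. Take a non-zero $c\in\mathbb F^m$ with support $L$, and a set $J$, such that $S$, $L$ and $J$ are pairwise disjoint. For $\tau\in\Sigma^J$ put
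$$\Delta_{c,\tau}(\xi)=\mathbb E_\eta\Big[\chi\Big(\sum_ic_i\langle\xi_i,\eta_i\rangle\Big)\,\mathbf 1[\eta_J=\tau]\Big].$$
This depends only on $\xi_L$. Parseval's identity and the density of $B$ give
$$\sum_{\xi_L}\sum_\tau|\Delta_{c,\tau}(\xi)|^2=q^{|L|}\sum_{\sigma,\tau}\Pr[\eta_L=\sigma,\ \eta_J=\tau]^2\le q^{0.1|L|-0.9|J|}.$$
By the density of $A$, the mean of $\sum_\tau|\Delta_{c,\tau}(\xi)|^2$ over $\xi\in A$ is at most $q^{-0.2|L|-0.9|J|}$. This sum therefore exceeds $q^{-0.1|L|-0.8|J|}$ on at most a fraction $q^{-0.1(|L|+|J|)}$ of $A$. Over all $c$ and $J$, these fractions add up to at most
$$\big((1+Qm^{-20})^m-1\big)(1+m^{-20})^m<\tfrac12.$$

Every remaining $\xi$ satisfies $|\Delta_{c,\tau}(\xi)|\le q^{-0.05|L|-0.4|J|}$ for all $c$, $J$ and $\tau$. For such a $\xi$, and for $J$ disjoint from $S\cup I$, Fourier inversion on $\mathbb F^I$ gives
$$\Big|Q^{|I|}\Pr[\eta\in B',\ \eta_J=\tau]-\Pr[\eta_J=\tau]\Big|\le\big((1+Qm^{-10})^m-1\big)q^{-0.4|J|}\le\tfrac12q^{-0.4|J|}.$$
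The case $J=\emptyset$ gives the size bound. For $J\ne\emptyset$ we then obtain
$$\Pr[\eta_J=\tau\mid\eta\in B']\le3q^{-0.4|J|}\le q^{-0.3|J|}.\qquad\square$$

A *position* is a tuple $(A,B,S,z)$ such that

- $A$ and $B$ are $0.95$-dense off $S$;
- $z\in\mathbb F^S$ is admissible;
- $\langle\xi_i,\eta_i\rangle=z_i$ for all $i\in S$ and all $(\xi,\eta)\in A\times B$.

In a position, any coordinate that is constant on $A$ must belong to $S$.

For $\sigma\in\Sigma^S$, a set is *rich at $\sigma$* if it has at least $q^{m-3h}$ elements, all of which extend $\sigma$, and it is $0.95$-dense off $S$. A position is *rich* if $|S|\le h$ and each of $A$ and $B$ is rich at some element of $\Sigma^S$.

A *protocol* is a binary decision tree that queries the membership of $(\xi,\eta)$ in staircases. This includes ordinary communication between two players who hold $\xi$ and $\eta$, since a set that depends on only one of the two is a staircase.

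**Lemma 5** *Given a rich position $(A,B,S,z)$ and a protocol of depth at most $4h\log q$, there is a position $(A',B',S',z')$, with $A'\subseteq A$ and $B'\subseteq B$, such that all pairs in $A'\times B'$ reach the same leaf.*

*Proof* We update the position one query at a time. Let the query be $\{f<g\}$, and let $\mu$ be a median of $f$ on $A$. If $g>\mu$ on at least half of $B$, restrict to $f\le\mu$ and $g>\mu$. Otherwise restrict to $f\ge\mu$ and $g\le\mu$. The answer is now constant. Each set has kept at least half of its elements, so both are $0.9$-dense off $S$.

We restore $0.95$-density in phases. At the start of a phase, one set, say $A$, is *active* and $0.3$-dense off $S$, and the other is $0.9$-dense off $S$.

1. Discard the elements of $A$ that are not safe.
2. Choose an inclusion-maximal set $I$, disjoint from $S$ and possibly empty, such that at least a fraction $q^{-0.95|I|}$ of $A$ shares a value $\rho$ on $I$. Keep only these elements. By maximality, $A$ is now $0.95$-dense off $S\cup I$.
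3. Extend $z$ to $S\cup I$. Keep only those $\eta\in B$ with $\langle\rho_i,\eta_i\rangle=z_i$ for all $i\in I$, and add $I$ to $S$.

By Lemma 4, the next phase can start with the roles of the two sets exchanged. We stop as soon as a phase other than the first has $I=\emptyset$. Such a phase leaves the inactive set unchanged, so both sets are then $0.95$-dense off $S$.

It remains to show that $z$ can be kept admissible. A phase divides $|A||B|$ by at most 2 if $I=\emptyset$, and otherwise by at most $4(Qq^{0.95})^{|I|}\le q^{0.96|I|}$. A query and its at most two empty phases together cost a factor of at most 16.

Suppose that $d$ nodes have been added to $S$ since the start of the protocol. Each of them is a constant coordinate of $A$ or of $B$. Hence, after any phase,
$$q^{2m-6h}\,16^{-4h\log q}\,q^{-0.96d}\le|A||B|\le q^{2m-d}.$$
This gives $d\le550h$, whatever values are chosen in step 3. So $|S\cup I|\le551h$ in every phase, and Lemma 2 lets us choose each extension to be admissible. □

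### 4.3 Returning to a rich position

Each use of Lemma 5 can enlarge $S$. The next lemma lets us return to a set of at most $h$ nodes, so that Lemma 5 can be used repeatedly.

**Lemma 6** *Let $T$ be a staircase and let $\mathcal A,\mathcal B\subseteq\Sigma^m$. One can delete at most $2m^{-2h}q^m$ elements from each of $\mathcal A$ and $\mathcal B$, leaving $\mathcal A'$ and $\mathcal B'$, so that some protocol of depth at most $3h\log q$ has the following property. On any $(\xi,\eta)\in T\cap(\mathcal A'\times\mathcal B')$, it outputs a set $S$ of at most $h$ nodes together with $\xi_S$ and $\eta_S$. Moreover, there are sets $A\subseteq\mathcal A$, rich at $\xi_S$, and $B\subseteq\mathcal B$, rich at $\eta_S$, with $A\times B\subseteq T$.*

*Proof* Write $T=\{f<g\}$. Say that $\xi\in\mathcal A$ *accepts* $S$ if $\{\xi'\in\mathcal A:f(\xi')\le f(\xi)\}$ contains a set rich at $\xi_S$. Likewise, $\eta\in\mathcal B$ accepts $S$ if $\{\eta'\in\mathcal B:g(\eta')\ge g(\eta)\}$ contains a set rich at $\eta_S$. It suffices to find a set of at most $h$ nodes that both accept.

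*Lists.* Fix $\sigma\in\Sigma^S$ with $|S|\le h$. Let $R$ be the set of $\xi\in\mathcal A$ that extend $\sigma$ and do not accept $S$. No subset of $R$ is rich at $\sigma$, since an element maximising $f$ on such a subset would accept $S$.

So, as long as $|R|\ge q^{m-3h}$, there are a non-empty $I$ disjoint from $S$ and a value $\rho\in\Sigma^I$ shared by more than a fraction $q^{-0.95|I|}$ of $R$. Put $(I,\rho)$ on a list $\mathcal L_\sigma$, remove from $R$ the elements that extend $\rho$, and repeat. Call the elements that finally remain *leftovers*.

Each entry with $|I|=j$ shrinks $R$ by a factor of at most $1-q^{-0.95j}$. The number of such entries is therefore at most
$$1+q^{0.95j}\,m\ln q\le q^{0.96j}.\tag{4}$$
There are at most $(mq+1)^h\le q^{2h}$ choices of $(S,\sigma)$, and so at most $q^{m-h}$ leftovers in all. Delete them, and treat $\mathcal B$ in the same way.

*The protocol.* Start with $S=\emptyset$. In each round, the players say whether they accept $S$, and they stop if both do. Otherwise, the first player who does not accept takes an entry $(I,\rho)$ of his current list that agrees with his input. He announces $I$, both players announce their values on $I$, and $I$ is added to $S$.

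A run that ends with $|S|\le h$ uses at most
$$2(h+1)+h(1+\log m+2\log q)\le3h\log q$$
bits. We abort the run if $|S|$ would exceed $h$.

*Aborted runs.* An aborted run produces disjoint non-empty sets $I_1,\dots,I_t$ of total size $s>h$, where the first $t-1$ have total size at most $h$. One player contributed sets of total size at least $s/2$. Mark those sets.

Fix such a marked sequence. Let $\xi$ be uniform in $\Sigma^m$, and expose $\xi_{I_1},\xi_{I_2},\dots$ in turn. The list used in round $j$ is determined by the values already exposed. By (4), it contains $(I_j,\xi_{I_j})$ with conditional probability at most $q^{-0.04|I_j|}$. This therefore happens in all marked rounds with probability at most $q^{-0.02s}$. The event does not involve $\eta$.

There are at most $(4m)^s\le q^{0.01s}$ marked sequences of total size $s$. Delete every $\xi$ for which the event occurs for some marked sequence, and do the same for $\eta$. On each side, this removes at most
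$$q^m\sum_{s>h}q^{-0.01s}\le m^{-2h}q^m$$
further elements. No run on the remaining inputs is aborted. □

### 4.4 The initial inequalities

Put $r=\lfloor h/(D+2)\rfloor$ and $\lambda=\beta^{-50}$. We show that no inequality defining $P(G,r,\lambda)$ is violated throughout a rich position.

**Lemma 7** *Let $(A,B,S,z)$ be a rich position. Let $a^{\mathrm T}x\le b$ be valid for $\mathrm{STAB}(G)$, with $a\in\mathbb Z_+^n$ and $b\le r$. Then its violation set does not contain $A\times B$.*

*Proof* Suppose that it does. Each player's selected vertices form a stable set, so at most $r$ of them lie in the support of $a$. Let both players announce these vertices. Since $n<q^{D+2}$, this takes at most $2r(D+2)\log q\le2h\log q$ bits.

Lemma 5 gives a position $(A',B',S',z')$ on which the announcements are constant. The announced vertices violate the inequality, so they include adjacent vertices $(i,\varphi)$ and $(j,\psi)$ with $i$ on the left and $j$ on the right.

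The nodes $i$ and $j$ are then neighbours in $H$, and $\varphi$ determines both $\xi_i$ and $\xi_j$. Hence $i,j\in S'$. The adjacency means that $z'$ leaves an edge between $i$ and $j$ unclaimed, which contradicts admissibility. □

**Lemma 8** *Let $(A,B,S,z)$ be a rich position, and let $\bar y$ be the mean of $y(\xi,\eta)$ over $A\times B$. Then $\bar y\in(1+\lambda)\mathrm{GR}(G)$.*

*Proof* Put $\kappa=1/(1+\lambda)$, and note that
$$\kappa\ge1-\kappa\ge\tfrac12m^{-50}\ge DQq^{-0.45}.\tag{5}$$
Draw $(\xi,\eta)$ uniformly from $A\times B$, and retain each selected vertex independently with probability $\kappa$. The resulting 0–1 vector has mean $x=\kappa\bar y$. Let $X^0$ be its matrix of second moments. For $u$ and $v$ on opposite sides, $X^0_{uv}=x_ux_v$.

We modify $X^0$ as follows. Consider each pair of neighbours $i,j$ in $H$ that are not both in $S$, and choose $l\in\{i,j\}\setminus S$. By Lemma 1, at most four edges join $i$ and $j$, so some $\zeta\in\mathbb F$ contains all of their colours. For $u=(i,\varphi)$ and $v=(j,\psi)$, set
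$$x_{uv}=x_ux_v\,Q\,\mathbf 1[\langle\varphi(l),\psi(l)\rangle=\zeta].$$
Call the resulting symmetric matrix $X$. It is non-negative and has diagonal $x$.

*Edge equations.* The modified entries vanish on edges of $G$, by the choice of $\zeta$. Adjacent vertices on the same side are never selected together, and vertices of $W$ are never selected. Finally, let $i,j\in S$ be neighbours in $H$. Then $z$ claims all edges between them, so the vertices selected from $V_i$ and $V_j$ are never adjacent.

*Semidefiniteness.* Let $c\in\mathbb R^V$, and put $\nu_i=\sum_{u\in V_i}x_uc_u^2$. A variance is at least the mean of the conditional variances given $(\xi,\eta)$. Therefore
$$c^{\mathrm T}(X^0-xx^{\mathrm T})c\ge(1-\kappa)\sum_i\nu_i.\tag{6}$$
The modification for the pair $i,j$ changes the left-hand side by $2w_i^{\mathrm T}Zw_j$. Here, for $\sigma,\tau\in\Sigma$,
$$w_i(\sigma)=\sum_{u=(i,\varphi):\ \varphi(l)=\sigma}c_ux_u,\qquad Z(\sigma,\tau)=Q\,\mathbf 1[\langle\sigma,\tau\rangle=\zeta]-1,$$
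and $w_j$ is defined in the same way.

Since $l\notin S$, density and the Cauchy–Schwarz inequality give $\|w_i\|^2\le q^{-0.95}\nu_i$, and similarly for $j$. The matrix $Z$ is the sum, over non-zero $a\in\mathbb F$, of the matrices with entries $\chi(a(\langle\sigma,\tau\rangle-\zeta))$. Each of these is $\sqrt q$ times a unitary matrix, so $\|Z\|\le Q\sqrt q$.

The change is thus at most $Qq^{-0.45}(\nu_i+\nu_j)$ in absolute value. Every node lies in at most $D$ pairs, so (5) and (6) give $X-xx^{\mathrm T}\succeq0$.

*Triangle inequalities.* The inequalities (3) hold for any triple whose entries are moments of 0–1 random variables. This covers the triples that lie on one side.

Call a vertex *settled* if it lies in $W$ or in a block $V_i$ with $\Gamma(i)\subseteq S$. Since the position is rich, the indicator of a settled vertex is independent of all other indicators. Its row of $X^0$ was not modified. An unsettled vertex $u$ has $x_u\le q^{-0.95}$.

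Every modified entry therefore satisfies $0\le x_{uv}\le\min\{x_u,x_v\}$ and $x_u+x_v\le1$. So each pair of vertices can be realised by 0–1 random variables. Adding an independent third variable deals with all triples that contain a settled vertex.

There remain the triples of unsettled vertices that meet both sides. The second inequality in (3) holds because $3q^{-0.95}\le1$. For the first, we may assume that $v$ and $w$ are on opposite sides. Then
$$x_{vw}\le Qq^{-0.95}x_w\le(1-\kappa)x_w.$$
We also have $x_{uw}\le\kappa x_w$. This follows from the independent retention if $u$ and $w$ are on the same side, and from the preceding estimate and (5) otherwise. Hence $x_{uw}+x_{vw}\le x_w$. □

### 4.5 The main result

Let $\mathcal S$ consist of the non-negativity inequalities, the inequalities in Lemma 7, all linear inequalities valid for $(1+\lambda)\mathrm{GR}(G)$, and $x(V)\ge m$.

**Lemma 9** *Every cover from $\mathcal S$ has length greater than $m^{2h}/4$.*

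*Proof* Suppose that $T_1,\dots,T_F$ is a cover with $F\le m^{2h}/4$. Start with $\mathcal A_1=\mathcal B_1=\Sigma^m$. Obtain $\mathcal A_{j+1}$, $\mathcal B_{j+1}$ and a protocol $\Pi_j$ by applying Lemma 6 to $T_j$, $\mathcal A_j$ and $\mathcal B_j$.

Call $j$ *alive* if there is a rich position $(A,B,S,z)$ with
$$A\times B\subseteq T_j\cap(\mathcal A_j\times\mathcal B_j).$$
The sets $\mathcal A_F$ and $\mathcal B_F$ each contain at least half of $\Sigma^m$, so they form a rich position with $S=\emptyset$. Thus $F$ is alive. Let $j$ be the least index that is alive, and fix a corresponding position.

The set $T_j$ is not a violation set from $\mathcal S$. Indeed, non-negativity and $x(V)\ge m$ have empty violation sets, and Lemma 7 excludes the second class of inequalities. An inequality violated throughout $A\times B$ is also violated by $\bar y$, so Lemma 8 excludes the third class.

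Hence $T_j\subseteq T_{j_1}\cup T_{j_2}$ for some $j_1,j_2<j$. Consider the protocol that queries $T_{j_1}$, and then runs $\Pi_{j_1}$ if the answer is yes and $\Pi_{j_2}$ otherwise. Its depth is at most $4h\log q$. Lemma 5 gives a position $(A',B',S',z')$, with $A'\times B'\subseteq A\times B$, all of whose pairs reach the same leaf.

Let $\Pi_l$ be the protocol run on these pairs. Since $l<j$, we have
$$A'\times B'\subseteq T_l\cap(\mathcal A_{l+1}\times\mathcal B_{l+1}),$$
so the guarantee of Lemma 6 applies. Let $(S'',\sigma,\tau)$ be the common output. Then $T_l\cap(\mathcal A_l\times\mathcal B_l)$ contains a product of two sets that are rich at $\sigma$ and $\tau$.

The coordinates in $S''$ are constant on $A'$, so $S''\subseteq S'$. The values $\langle\sigma_i,\tau_i\rangle$, for $i\in S''$, thus form a restriction of $z'$, and this restriction is admissible. It follows that $l$ is alive, which contradicts the choice of $j$. □

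**Theorem 2** *For every $\varepsilon\in(0,1)$ there are a $\delta>0$ and infinitely many graphs $G$, with $n$ vertices and stability number $\alpha\ge n^\delta$, such that:*

*(a) $UB_{MKK}=\alpha$, and at most $5n$ CVIs and CPIs are needed to obtain this bound;*

*(b) every split tree that proves $x(V)\le(2-\varepsilon)\alpha$ over $P(G,\delta\alpha,\alpha^{-50})$ has at least $2^{\delta\alpha}$ leaves.*

*Proof* Take a power of two $D>8/\varepsilon$ and the graphs of Sect. 3. Part (a) is Theorem 1.

As $m\to\infty$, the ratio $m/\alpha$ tends to $2-8/D$. So $(2-\varepsilon)\alpha<m$ for large $m$. If a tree with $t$ leaves proves $x(V)\le(2-\varepsilon)\alpha$ over $P(G,r,\lambda)$, then $\mathcal S$ is infeasible at each of its leaves. Lemmas 3 and 9 give
$$\big(1+\log(\Lambda+2)\big)\log t>2h\log m-\log(8n+8).$$
For fixed $D$ we have $1+\log(\Lambda+2)=(1+o(1))\log m$, while $\log n=O(\log m)$ and $h=\Theta(m)$. Hence $t\ge2^h$ for large $m$.

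Finally, $m/2\le\alpha\le m$ and $n<m^{200(D+2)}$. We can therefore choose $\delta>0$, depending only on $D$, such that $1\le\delta\alpha\le r\le h$ and $n^\delta\le\alpha$ for all large $m$. Since $P(G,r,\lambda)\subseteq P(G,\delta\alpha,\lambda)$, part (b) follows. □

By Proposition 1, a single leaf proves the bound $2\,UB_{MKK}$ over $\mathrm{QSTAB}(G)$ for every graph. So $2-\varepsilon$ cannot be replaced by 2. Enumeration by variable branching proves the bound $\alpha$ with at most $(n+1)^{\alpha+1}$ leaves. On these graphs, the exponent in (b) is thus optimal up to a factor $O(\log\alpha)$.

**Corollary 1** *On the graphs of Theorem 2, consider a branch-and-cut proof of the bound $(2-\varepsilon)\alpha$ that starts from $P(G,\delta\alpha,\alpha^{-50})$, branches on split disjunctions, and uses cuts of the types listed in Sect. 2.3. Its numbers of leaves and cuts add up to at least $2^{\delta\alpha}/(n+1)$.*

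*Proof* Each cut can be simulated with at most $n+1$ extra leaves. □

When there is no branching, the SDP tolerance can be dropped.

**Corollary 2** *Let $UB$ be the clique bound or any of the SDP bounds of Sect. 2.2. The supremum of $UB/UB_{MKK}$ over all graphs is exactly 2.*

*Proof* The upper bound is Proposition 1. For the lower bound, apply Lemma 8 with $A=B=\Sigma^m$ and $S=\emptyset$. It shows that the Gruber–Rendl bound is at least $m/(1+\lambda)$, whereas $UB_{MKK}=\beta$. Let $m$, and then $D$, tend to infinity. □

## 5 Conclusions

One application of $M(K,K)$ improves the clique bound by a factor of at most 2. We have shown that almost all of this factor can be out of reach of split-based branch-and-cut of size $2^{o(\alpha)}$, on graphs whose order is polynomial in $\alpha$. In particular, the web, antiweb and disjunctive inequalities identified in [10] do not account for the full strength of the operator, even when they are combined with branching.

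The result has three limitations.

- The exponent $\delta$ depends on $\varepsilon$, and the graphs are far too large for computation. We have not proved a lower bound of $2^{\Omega(n)}$.
- Inside the tree, the SDP relaxation enters through its projection, dilated by $1+\alpha^{-50}$. Rounding recovers those of its valid inequalities that have integer data and right-hand side below $\alpha^{50}$, but we have not removed the dilation in general.
- The tree may not form new products of constraints in the lifted space. Relaxations that contain all CVIs, such as the one obtained by applying $N_+$ to $\mathrm{QSTAB}(G)$, are not covered.
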